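\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\Cavg}{C_{\rm avg}}
\newcommand{\Cmax}{C_{\rm max}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\Ext}{\operatorname{Ext}}

\begin{document}

\title{The feedback capacity of finite memoryless channels with a limited-view causal adversary and no cost constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a finite memoryless channel controlled by a causal adversary with a limited view. His action affects both the channel output and his own observation, through an arbitrary transition law. He draws his actions from a set that he selects secretly from a known family, and there are no cost constraints. The encoder has private randomness and noiseless passive feedback, but shares no key with the decoder. We find the capacity of every such channel, for both average and maximal error probability. A single-letter condition decides whether the capacity is zero, and a computable single-letter formula gives its value otherwise. The formula weighs the information delivered to the decoder against a store of secret entropy, which the adversary's observations drain and feedback refills. The capacity can lie strictly between zero and the random-code capacity, can depend on the error criterion, and can be increased by noise at the receiver. We also determine when a positive rate is achievable with strong secrecy.
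\end{abstract}

\section{Introduction}

Suppose that Alice sends a message to Bob by radio, and overhears everything that Bob receives. In each time slot a jammer, Calvin, decides where to listen and how to jam. What he hears is noisy, some of it arrives too late to be used in the current slot, and his jamming does not always work. He knows the code, so everything he hears helps him predict what Alice will send next. We ask: ``\emph{With no key shared in advance, and without seeing what Calvin does or learns, at what rate can Alice communicate reliably?}''

Zhang, Kadhe, Bakshi, Jaggi and Sprintson~\cite{ZKBJS} posed this question for noiseless parallel links, of which Calvin reads one hidden subset and jams another. There the answer is all or nothing: either Calvin can impersonate Alice, or he does no more harm than random noise. They also showed that outputs hidden from Calvin can serve as secret keys. We answer the question for all finite memoryless channels without cost constraints. The new difficulty is that a jammer who can predict the input may be much more harmful than one who cannot. Alice must stay unpredictable to Calvin while remaining intelligible to Bob.

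\subsection*{Related work}

\textbf{Arbitrarily varying channels:} With unlimited shared secret randomness, the capacity is a max-min mutual information, called the random-code capacity~\cite{BBT}. Against a jammer who observes nothing, the capacity with a stochastic encoder is either zero or this value, under both error criteria~\cite{Ahl78}. Symmetrizability decides which~\cite{CN}. Feedback capacities were found in~\cite{Ahl73,AC00,ACs}, for jammers who observe nothing or see the current input exactly.

\textbf{Causal and limited-view adversaries:} For cost-constrained jammers, causal and delayed views of the exact input are studied in~\cite{ZJLS,DJLS}, non-causal noisy views in~\cite{DJL}, and views of the output in~\cite{SRL}. Bounds for a binary erasure channel with a view that is both causal and noisy appear in~\cite{DJLSW}. More recently, Li~\cite{Li} treated jammers who see past outputs. Bakshi, Prabhakaran, Dey and Kosut~\cite{BPDK} found the authentication capacity of stochastic codes against such jammers, and named delayed or noisy observations as a further direction. Our impersonation condition is a two-sided relative of their distribution-overwritability.

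\textbf{Secret randomness as a resource:} Ahlswede and Cai~\cite{AC06} extracted keys from feedback on the wiretap channel. The idea of balancing secret entropy gained against entropy revealed comes from repeated games, in the work of Gossner and Vieille~\cite{GV} and Gossner and Tomala~\cite{GT}. Valizadeh and Gohari~\cite{VG} gave proofs by hashing. In those games the team sees all actions, and the opponent does not control what he observes. Here Calvin controls the leak, his actions are hidden, and Bob does not know what Alice has sent.

\subsection*{Our contributions}

All our results assume finite alphabets, a stochastic encoder, noiseless feedback and no cost constraints. Theorem~\ref{thm:pos} shows that the capacity is zero exactly when one of two single-letter attacks is available. Theorem~\ref{thm:cap}, our main result, gives the capacity in all other cases. To our knowledge, neither a positivity criterion nor a capacity formula was known for general noisy causal views. Corollary~\ref{cor:net} evaluates the result for multi-path networks with arbitrary families of read and write sets. Theorem~\ref{thm:sec} says when secret communication is possible at a positive rate. We do not determine the value of the secrecy capacity, and we make no claim about coding complexity.

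Section~\ref{sec:ideas} explains the ideas with a toy example. Section~\ref{sec:model} defines the model and Section~\ref{sec:results} states the results. The proofs are in Appendices~\ref{app:lem}--\ref{app:cases}.

\section{Key ideas}\label{sec:ideas}

\subsection{Ideas for achievability}

\subsubsection{Secret entropy is consumed}
A short key does not keep Alice unpredictable, because Calvin learns it as she uses it. She needs a steady supply of secret entropy.

\begin{example}[\em Unreliable overwriting]\label{ex:main}\normalfont
Alice sends a bit $X$ and Calvin simultaneously sends a bit $A$. A fair coin decides whether $Y'$ equals $X$ or $A$. Bob receives $Y=(Y',N)$, where $N$ is an independent noise bit of entropy $\eta$. After the slot, Calvin sees $(X,Y')$ but not $N$.

The random-code capacity is $1-h(1/4)\approx0.189$ for every $\eta$, where $h$ is the binary entropy. However, if Calvin assigns probability $p$ to $X=1$, he can send $A=1$ with probability $1-p$ and make $Y'$ uniform. The capacity is therefore zero if $\eta=0$, or if there is no feedback. With feedback, $N$ becomes a shared secret. We show that the capacities for average and maximal error satisfy
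\[
\Cavg=\left(\tfrac13-o(1)\right)\eta,\qquad \Cmax=\left(\tfrac14-o(1)\right)\eta\qquad(\eta\to0),
\]
and that both equal $1-h(1/4)$ when $\eta=1$.\qed
\end{example}

\subsubsection{Layered inputs}
Alice generates her input in three layers $T\to U\to X$. Calvin may know $T$ in advance. The layer $U$ is drawn using a hash of a key and all past outputs, so Bob can test it against each candidate message while Calvin cannot predict it. The last step uses private noise. Each slot adds to the store of secret entropy through outputs that Calvin misses, and subtracts what he learns about $U$.

\subsubsection{Steering without seeing Calvin}
Calvin may reduce Bob's information, or he may drain the store. After each block, Alice assumes the largest loss of entropy that is consistent with the statistics she saw, as in games with partial monitoring~\cite{Rus}. She then chooses the next input law by Blackwell's approachability rule~\cite{Bla}, so that neither quantity falls behind. Bob scores each candidate by its empirical mutual information (cf.~\cite{LF}). A short authentication tag selects the message from the resulting list, as in~\cite{Lan}.

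\subsubsection{Sending the key afterwards}
Against a causal adversary, a key may be revealed once it has been used~\cite{NL,ZKBJS}. Our keys have positive rate, so we chain many transmissions and decode backwards. Under average error, each part of the message serves as the key for the preceding part, at no cost in rate.

\subsubsection{Three rounds for one bit}
The last key must be sent without any key. Consider a round of a statistical test for one bit. If Calvin keeps track of nearly all outputs and cannot impersonate Alice, the test gives the right answer. If he loses track of many outputs, they yield keys that protect all later rounds. So he can spoil at most one round, and a majority of three suffices.

\subsection{Ideas for the converse}

\subsubsection{A price on entropy}
Calvin fixes a price $\mu$. In each slot he minimizes the information delivered to Bob plus $\mu$ times the change in his own uncertainty. As in~\cite{GT}, these changes telescope, and he cannot lose more uncertainty than he began with.

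\subsubsection{Impersonation}
While Calvin knows all past outputs, he can compute the law of the next input under two different hypotheses about the message. If he can always make the two output laws agree, Bob cannot distinguish the hypotheses.

\section{Problem Statement}\label{sec:model}

A channel consists of a transition law $W(y,z|x,a)$ on finite alphabets and a nonempty family $\cS$ of nonempty sets of actions. Here $x\in\cX$ is Alice's input, $a$ is Calvin's action, $y\in\cY$ is Bob's output and $z\in\mathcal Z$ is Calvin's observation. We call the members of $\cS$ \emph{positions}. In slot $i$, given the past and $(X_i,A_i)$, the pair $(Y_i,Z_i)$ has law $W(\cdot,\cdot|X_i,A_i)$. Logarithms are binary, and $\Delta(\cdot)$ is the set of laws on a finite set.

\subsection{Encoder}
Alice computes $X_i$ from the message $M$, her private randomness and the feedback $Y^{i-1}$. She shares no randomness with Bob.

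\subsection{Decoder}
After $n$ slots, Bob computes an estimate $\hat M$ from $Y^n$. He transmits nothing.

\subsection{Adversary}
Calvin knows the code. Before transmission he picks a position $S\in\cS$, unknown to Alice and Bob. He chooses $A_i\in S$ from his \emph{view} $(A^{i-1},Z^{i-1})$ and his private randomness.

This includes jammers who sense the current input before jamming it. For them, an action is a choice of what to sense together with a rule mapping the sensed symbol to a jamming signal. The observation $Z_i$ contains the sensed symbol and anything else learned by the end of the slot.

\subsection{Reliability and secrecy}
The \emph{average} error probability is the largest value of $\Pr[\hat M\ne M]$ over Calvin's strategies, with $M$ uniform. The \emph{maximal} error probability is the largest value over both messages and strategies, so that Calvin effectively knows $M$. The capacities $\Cavg\ge\Cmax$ are the suprema of the rates at which these probabilities can be made to vanish as $n\to\infty$. Communication is \emph{strongly secret} if, for uniform $M$, $I(M;A^n,Z^n)\to0$ uniformly over Calvin's strategies.

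\section{Main Results}\label{sec:results}

\subsection{The weak and strong adversary regimes}

For an input law $p$ and an action law $q$, denote the output law by
\[
[p,q](y)=\sum_{x,a,z}p(x)q(a)W(y,z|x,a).
\]

\begin{definition}\normalfont
A pair $(a,z)$ is \emph{ambiguous} if at least two outputs $y$ satisfy $\max_xW(y,z|x,a)>0$. An action $a$ is \emph{transparent} if no pair $(a,z)$ is ambiguous, so that Calvin always learns the output when he uses $a$. The set of transparent actions in $S$ is $S^\circ$.
\end{definition}

Borrowing terms from~\cite{ZKBJS}, we say that a channel is in the \emph{strong adversary regime} if at least one of the following holds, and in the \emph{weak adversary regime} otherwise.
\begin{itemize}
\item[(C1)] \emph{Blocking.} For some $S\in\cS$ and $q\in\Delta(S)$, the law $[p,q]$ does not depend on $p$.
\item[(C2)] \emph{Impersonation.} There are $S_0,S_1\in\cS$, possibly equal, such that for all $p_0,p_1\in\Delta(\cX)$ there exist $q_0\in\Delta(S_0^\circ)$ and $q_1\in\Delta(S_1^\circ)$ with $[p_0,q_0]=[p_1,q_1]$.
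\end{itemize}

\begin{theorem}[Positivity]\label{thm:pos}
In the strong adversary regime, $\Cavg=\Cmax=0$. In the weak adversary regime, $\Cavg\ge\Cmax>0$.
\end{theorem}

The proof, in Appendix~\ref{app:pos}, uses the three-round scheme of Section~\ref{sec:ideas}.

\subsection{Capacity}

An \emph{auxiliary law} $P$ is a law of $(T,U,X)$ on finite sets in which $T$ is a function of $U$. A \emph{response} in position $S$ is a conditional law $Q(a|t)$ on $S$. Under the joint law $P(t,u,x)Q(a|t)W(y,z|x,a)$, put
\begin{align}
I(P,Q)&=I(U;Y),\nonumber\\
D(P,Q)&=H(Y|U,A,Z)-I(U;Z|T,A)=H(Y,Z|U,A)-H(Z|T,A).\label{eq:D}
\end{align}
Thus $D$ is the net gain of secret entropy per slot. For $\mu\ge0$ define
\begin{equation}\label{eq:F}
F_S(\mu)=\sup_P\min_Q\,\big[I(P,Q)+\mu D(P,Q)\big].
\end{equation}

\begin{theorem}[Capacity with passive feedback]\label{thm:cap}
In the weak adversary regime,
\[
\Cavg=\min_{S\in\cS}\ \inf_{0\le\mu<1}\frac{F_S(\mu)}{1-\mu},
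\qquad
\Cmax=\min_{S\in\cS}\ \min_{0\le\mu\le1}F_S(\mu).
\]
The supremum in~\eqref{eq:F} is attained with at most $|\cY|+1$ values of $T$, and at most $|\cX|+|S|$ values of $U$ for each value of $T$.
\end{theorem}

The proof is in Appendix~\ref{app:cap}. It first shows that a secret key of rate $\rho>0$ supports every rate below $\inf_{\mu\ge0}[F_S(\mu)+\mu\rho]$ against position $S$. Under average error the message supplies a key of its own rate, which explains the factor $1/(1-\mu)$.

For rational $W$, both capacities can be computed to any precision. Conditions (C1) and (C2) are first-order statements over the reals, hence decidable. The optimization~\eqref{eq:F} has bounded dimension, and $F_S$ is Lipschitz because $-\log|\mathcal Z|\le D\le\log|\cY|$. Finally, $F_S\ge\Cmax>0$ in the weak regime, which keeps the optimal $\mu$ for $\Cavg$ away from $1$.

The value $F_S(0)=\max_p\min_{q\in\Delta(S)}I(X;Y)$ is the random-code capacity against $S$ (Lemma~\ref{lem:F}). Suppose that for every $S$ a maximizing $p$ satisfies
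\[
I(X;Z|A=a)\le F_S(0)+H(Y|X,Z,A=a)\qquad\text{for all }a\in S.
\]
Taking $T$ constant and $U=X$ then gives $\Cavg=\min_SF_S(0)$ in the weak regime. This is a causal, feedback counterpart of the ``sufficiently myopic'' condition of~\cite{DJL}. If $Z$ is constant, then $D\ge0$ and (C2) implies (C1), which gives the first row of Table~\ref{tab}.

\subsection{Multi-path networks}

Consider $L$ noiseless parallel links, where link $i$ carries $c_i\ge1$ bits per slot. Each position is given by a read set $Z_R$ and a write set $Z_W$, and any family of such pairs is allowed. Calvin observes the inputs on $Z_R$. An action maps these inputs to the symbols that he adds to, or writes on, the links in $Z_W$. Call a position \emph{all-seeing} if $Z_R$ contains every link (additive jamming), or if $Z_R\cup Z_W$ does (overwrite jamming).

\begin{corollary}\label{cor:net}
Both capacities are zero if two all-seeing positions, possibly equal, have write sets that together cover all links. Otherwise both equal the minimum over positions of $\sum_{i\notin Z_W}c_i$.
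\end{corollary}

Table~\ref{tab} gives the case of unit links, of which any $z_{ro}$ are read only, $z_{wo}$ written only and $z_{rw}$ both. The additive row agrees with Theorem~7 of~\cite{ZKBJS}. The overwrite row corrects one case of Theorem~8 there.\footnote{That theorem lists $\max\{L-2z_w,0\}$ when $z_{ro}+z_w=L$. For $0<2z_w<L$ this is below the rate $L-z_w$ that Theorem~2 of~\cite{ZKBJS} achieves without feedback.}

\begin{table}[h]
\centering
\caption{Special cases. Here $z_r=z_{ro}+z_{rw}$ and $z_w=z_{wo}+z_{rw}$.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Model & Capacity is zero if & Capacity otherwise\\ \hline
No view ($Z$ constant) & (C1) holds & $\min_SF_S(0)$\\ \hline
Multi-path, additive & $z_r=L$ and $2z_w\ge L$ & $L-z_w$\\ \hline
Multi-path, overwrite & $z_{ro}+z_w=L$ and $2z_w\ge L$ & $L-z_w$\\ \hline
Example~\ref{ex:main} & $\eta=0$ & $\Cavg\sim\eta/3$, $\Cmax\sim\eta/4$ as $\eta\to0$\\ \hline
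\end{tabular}
\end{table}

\subsection{Reliability and secrecy}

\begin{theorem}[Positivity with secrecy]\label{thm:sec}
Reliable and strongly secret communication at a positive rate is possible if and only if (C1) fails and no position contains a transparent action.
\end{theorem}

Corollary~\ref{cor:net}, Theorem~\ref{thm:sec} and the claims of Example~\ref{ex:main} are proved in Appendix~\ref{app:cases}.

\begin{thebibliography}{99}
\bibitem{ZKBJS} Q.~Zhang, S.~Kadhe, M.~Bakshi, S.~Jaggi and A.~Sprintson, ``Reliable and secret communication over adversarial multi-path networks,'' arXiv:1504.05984, 2015. Also titled ``Coding against a limited-view adversary: The effect of causality and feedback.''
\bibitem{BBT} D.~Blackwell, L.~Breiman and A.~J. Thomasian, ``The capacities of certain channel classes under random coding,'' \emph{Ann. Math. Statist.}, vol.~31, 1960.
\bibitem{Ahl78} R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~44, 1978.
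\bibitem{CN} I.~Csisz\'ar and P.~Narayan, ``The capacity of the arbitrarily varying channel revisited: Positivity, constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, 1988.
\bibitem{Ahl73} R.~Ahlswede, ``Channels with arbitrarily varying channel probability functions in the presence of noiseless feedback,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~25, 1973.
\bibitem{AC00} R.~Ahlswede and N.~Cai, ``The AVC with noiseless feedback and maximal error probability: A capacity formula with a trichotomy,'' in \emph{Numbers, Information and Complexity}, Kluwer, 2000.
\bibitem{ACs} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography II: CR capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{ZJLS} Y.~Zhang, S.~Jaggi, M.~Langberg and A.~D. Sarwate, ``The capacity of causal adversarial channels,'' arXiv:2205.06708, 2022.
\bibitem{DJLS} B.~K. Dey, S.~Jaggi, M.~Langberg and A.~D. Sarwate, ``The benefit of a 1-bit jump-start, and the necessity of stochastic encoding, in jamming channels,'' arXiv:1602.02384, 2016.
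\bibitem{DJL} B.~K. Dey, S.~Jaggi and M.~Langberg, ``Sufficiently myopic adversaries are blind,'' arXiv:1610.01287, 2016.
\bibitem{SRL} V.~Suresh, E.~Ruzomberka and D.~J. Love, ``Stochastic-adversarial channels: Online adversaries with feedback snooping,'' arXiv:2104.07194, 2021.
\bibitem{DJLSW} B.~K. Dey, S.~Jaggi, M.~Langberg, A.~D. Sarwate and C.~Wang, ``The interplay of causality and myopia in adversarial channel models,'' in \emph{Proc. IEEE ISIT}, 2019.
\bibitem{Li} C.~T. Li, ``A non-probabilistic game-theoretic information theory which subsumes probabilistic channel coding,'' arXiv:2604.10868, 2026.
\bibitem{BPDK} M.~Bakshi, V.~M. Prabhakaran, B.~K. Dey and O.~Kosut, ``Authentication over arbitrarily varying channels with causal adversaries,'' arXiv:2608.28939, 2026.
\bibitem{AC06} R.~Ahlswede and N.~Cai, ``Transmission, identification and common randomness capacities for wire-tape channels with secure feedback from the decoder,'' in \emph{Lecture Notes in Comput. Sci.}, vol.~4123, 2006.
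\bibitem{GV} O.~Gossner and N.~Vieille, ``How to play with a biased coin?'' \emph{Games Econ. Behav.}, vol.~41, 2002.
\bibitem{GT} O.~Gossner and T.~Tomala, ``Secret correlation in repeated games with imperfect monitoring,'' \emph{Math. Oper. Res.}, vol.~32, 2007.
\bibitem{VG} M.~Valizadeh and A.~Gohari, ``Playing games with bounded entropy,'' arXiv:1702.05719, 2017.
\bibitem{Rus} A.~Rustichini, ``Minimizing regret: The general case,'' \emph{Games Econ. Behav.}, vol.~29, 1999.
\bibitem{Bla} D.~Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol.~6, 1956.
\bibitem{LF} Y.~Lomnitz and M.~Feder, ``Universal communication over arbitrarily varying channels,'' arXiv:1102.0710, 2011.
\bibitem{Lan} M.~Langberg, ``Private codes or succinct random codes that are (almost) perfect,'' in \emph{Proc. IEEE FOCS}, 2004.
\bibitem{NL} L.~Nutman and M.~Langberg, ``Adversarial models and resilient schemes for network coding,'' arXiv:0801.0701, 2008.
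\bibitem{KZ} J.~Kamp and D.~Zuckerman, ``Deterministic extractors for bit-fixing sources and exposure-resilient cryptography,'' \emph{SIAM J. Comput.}, vol.~36, 2007.
\bibitem{Vad} S.~P. Vadhan, ``Pseudorandomness,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~7, 2012.
\end{thebibliography}

\appendices

\section{Auxiliary Lemmas}\label{app:lem}

Distance between laws means total variation distance. We use the Azuma--Hoeffding inequality in the following form: the average of $\ell$ uniformly bounded random variables differs by more than a fixed amount from the average of their conditional means given the past with probability exponentially small in $\ell$. All $o(1)$ terms are uniform over messages and over Calvin's strategies. In achievability proofs we condition on Calvin's private randomness, so that his actions are functions of his past observations.

The first lemma is the random-walk extractor of~\cite{KZ}, applied to biased symbols.

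\begin{lemma}\label{lem:seedless}
For every finite set $\Gamma$ and all $\beta,\varepsilon>0$, there are an integer $k$ and maps $h_\ell:\cY^\ell\to\Gamma$ with the following property. If $Y_1,\dots,Y_\ell$ are independent, and at least $k$ of them have two values of probability at least $\beta$ each, then $h_\ell(Y^\ell)$ is within $\varepsilon$ of uniform.
\end{lemma}

\begin{proof}
Take a prime $N>\max\{|\cY|,2|\Gamma|/\varepsilon\}$ and embed $\cY$ in $\mathbb Z_N$. For each of the $k$ variables, every nontrivial Fourier coefficient has modulus at most $\theta=1-2\beta+2\beta\cos(\pi/N)<1$. So $\sum_iY_i \bmod N$ is within $N\theta^k\le\varepsilon/2$ of uniform for large $k$. Apply a map $\mathbb Z_N\to\Gamma$ whose fibres differ in size by at most one.
\end{proof}

\begin{lemma}\label{lem:seeded}
For $1\le k<N$ and $0<\varepsilon<1$ there is a map $\Ext:\{0,1\}^N\times\{0,1\}^d\to\{0,1\}^k$, with $d=O(\log(N/\varepsilon))$, such that the following holds. Let $V\in\{0,1\}^N$ and $\Omega$ be finite random variables with $\Pr[P_{V|\Omega}(V|\Omega)>2^{-k-1}]\le\varepsilon'$. Let $\sigma$ be uniform and independent of $(V,\Omega)$. Then $(\Ext(V,\sigma),\Omega)$ is within $\varepsilon+2\varepsilon'$ of an independent uniform string paired with $\Omega$.
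\end{lemma}

\begin{proof}
By~\cite[Theorem~6.14]{Vad}, there is a map with these parameters whose output is within $\varepsilon$ of uniform whenever all point masses of the source are at most $2^{-k}$. Given $\Omega=\omega$, let $e$ be the total mass of the values of $V$ with conditional probability above $2^{-k-1}$. If $e\le1/2$, removing these values and renormalizing moves the law by $e$ and leaves point masses at most $2^{-k}$. The output is then within $\varepsilon+e$ of uniform. If $e>1/2$, the distance is at most $1<2e$. Average over $\omega$.
\end{proof}

\begin{lemma}\label{lem:F}
(a) $F_S(\mu)\ge0$, and $F_S(0)=\max_p\min_{q\in\Delta(S)}I(X;Y)$. (b) $F_S(\mu)\ge F_S(1)$ for $\mu\ge1$. (c) The cardinality bounds of Theorem~\ref{thm:cap} hold.
\end{lemma}

\begin{proof}
(a) If $U=T$ then $D\ge0$, so $F_S\ge0$. Taking $T$ constant and $U=X$ shows that $F_S(0)$ is at least the stated value. For the reverse inequality, use $I(U;Y)\le I(X;Y)$ and let $Q(\cdot|t)$ be a saddle-point law $q$ of the concave-convex function $I(X;Y)$.

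(b) Since $H(A|U)=H(A|T)$, equation~\eqref{eq:D} can be written as
\begin{equation}\label{eq:D2}
D=H(Y,A,Z|U)-H(A,Z|T).
\end{equation}
Hence $I+D=H(Y)+H(A,Z|U,Y)-H(A,Z|T)$. This does not decrease when $U$ is replaced by $T$. After that replacement $D\ge0$, so $I+\mu D\ge I+D$.

(c) First suppose that all entries of $W$ are positive. Fix $P$, discard values of probability zero, and let $Q^*$ be a minimizing response. Let $r(y|u)$ and $r(y)$ be the resulting output laws. Put
\[
f(t,a)=\mathbb E\Big[\log\frac{r(Y|U)}{r(Y)}\,\Big|\,t,a\Big]+\mu H(Y,Z|U,t,a)-\mu H(Z|t,a).
\]
The gradient of $I+\mu D$ at $Q^*$, along the simplices of responses, has entries $P(t)f(t,a)$. So $Q^*(\cdot|t)$ is supported on the minimizers of $f(t,\cdot)$, and the minimum equals $\sum_tP(t)\min_af(t,a)$.

Keep $P(x|u)$ and the functions $r$ fixed. For each $t$, both $P(x|t)$ and the sum of the first two terms of $f(t,a)$ are linear in $P(u|t)$. By Carath\'eodory's theorem, we may reduce the support of $P(u|t)$ to $|\cX|+|S|$ points while preserving them for all $x$ and $a$. This preserves $f(t,a)$ and $\sum_uP(u|t)r(y|u)$. Next reduce the support of $P(t)$ to $|\cY|+1$ points while preserving $\sum_uP(u)r(y|u)=r(y)$ and $\sum_tP(t)\min_af(t,a)$. Call the result $P'$.

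Now $P'(u)r(y|u)/r(y)$ is a conditional law of $u$ given $y$. By nonnegativity of divergence, $I(P',Q)\ge\mathbb E\log[r(Y|U)/r(Y)]$ for every $Q$. Thus $I(P',Q)+\mu D(P',Q)\ge\sum_tP'(t)\min_af(t,a)$, and $P'$ is at least as good as $P$.

Finally, $I$ and $D$ are differences of averaged entropies of mixtures of rows of $W$ or of its marginals. They are therefore continuous in $W$, uniformly in $(P,Q)$. So the restricted and unrestricted suprema agree for all $W$. The restricted one is attained by compactness.
\end{proof}

\section{Proof of Theorem~\ref{thm:pos}}\label{app:pos}

\subsection{Converse for the strong adversary regime}

Under (C1), Calvin draws his actions independently from $q$, and $Y^n$ is independent of $M$.

Under (C2), take any code with at least two messages. Split the messages into sets $\mathcal M_0,\mathcal M_1$, each holding at least a third of them. In experiment $j\in\{0,1\}$, the message is uniform on $\mathcal M_j$ and Calvin uses only actions in $S_j^\circ$. He therefore knows $Y^{i-1}$ in slot $i$.

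Suppose that $Y^{i-1}$ has the same law in both experiments. For each $y^{i-1}$ of positive probability, let $p_j$ be the conditional law of $X_i$ in experiment $j$, and take $q_0,q_1$ from (C2). In experiment $j$, Calvin draws $A_i$ from $q_j$ with fresh randomness. On other histories he uses any action in $S_j^\circ$. Then $Y^i$ has the same law in both experiments, and by induction so does $\hat M$. For some $j$, experiment $j$ therefore has $\hat M\notin\mathcal M_j$ with probability at least $1/2$. The strategy of that experiment does not use $M$, and it forces average error at least $1/6$.

\subsection{Achievability for the weak adversary regime}

{\em\underline{Test laws}:} Put $\cO_S(p)=\{[p,q]:q\in\Delta(S^\circ)\}$. This set is compact, and it is empty if $S^\circ$ is empty. There is a finite set $\Pi$ of input laws of full support such that:
\begin{itemize}
\item[(i)] for all $S_0,S_1\in\cS$ there are $p_0,p_1\in\Pi$ with $\cO_{S_0}(p_0)\cap\cO_{S_1}(p_1)=\emptyset$;
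\item[(ii)] for all $S\in\cS$ and $q\in\Delta(S)$, the map $p\mapsto[p,q]$ is not constant on $\Pi$.
\end{itemize}
Indeed, the failure of (C2) gives laws satisfying (i), and disjointness survives a small perturbation to full support. Since (C1) fails, (ii) holds once we add laws whose affine hull contains $\Delta(\cX)$.

A \emph{label} is a pair $(p_0,p_1)\in\Pi^2$, and a \emph{pattern} is a map $\nu:\Pi^2\to\Delta(\cY)$. For $m\in\{0,1\}$, let $\cG_m$ be the set of patterns that have, for some $S\in\cS$, one of two forms:
\begin{itemize}
\item[(K)] there is one $q\in\Delta(S)$ with $\nu(p_0,p_1)=[p_m,q]$ for all labels;
\item[(T)] $\nu(p_0,p_1)\in\cO_S(p_m)$ for all labels.
\end{itemize}
The compact sets $\cG_0$ and $\cG_1$ are disjoint. A pattern of form (K) for both bits is constant, contrary to (ii). A pattern of form (T) for both bits contradicts (i). Suppose that a pattern has form (K) for $0$, and form (T) for $1$ with position $S$. For fixed $p_0$, the point $[p_0,q]$ then lies in $\cO_S(p_1)$ for every $p_1\in\Pi$. This contradicts (i) for the pair $(S,S)$. The remaining case is symmetric.

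Measure the distance between patterns by the maximum over labels, and let $5\delta>0$ be the distance between $\cG_0$ and $\cG_1$.

{\em\underline{One round}:} A \emph{schedule} is a sequence of $\ell$ labels in which each label occurs exactly $\ell/|\Pi|^2$ times. To send the bit $m$, Alice draws a fresh input from $p_m$ in each slot labelled $(p_0,p_1)$. Bob forms the pattern of empirical output laws, one for each label. The round is \emph{correct} if this pattern is within $2\delta$ of $\cG_m$.

Let $\beta$ be the least positive value of $\sum_xp(x)W(y,z|x,a)$ over $p\in\Pi$ and all $y,z,a$. The round is \emph{dark} if at least $\beta\delta\ell/(2|\Pi|^2)$ of its pairs $(A_i,Z_i)$ are ambiguous. This event is determined by Calvin's view. For any $\varepsilon>0$ and any finite set $\Gamma$, the following hold for large $\ell$.

\emph{(a) If the schedule is uniform and independent of Calvin's earlier view, the round is correct with probability at least $1-\varepsilon$.}

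First let the labels be independent and uniform, so that the label of slot $i$ is independent of the past and of $A_i$. Let $\hat q$ be the empirical law of the actions. Except with exponentially small probability, the fraction of slots with label $(p_0,p_1)$ and output $y$ is within any fixed tolerance of $|\Pi|^{-2}[p_m,\hat q](y)$. The labels form a schedule with probability at least $(\ell+1)^{-|\Pi|^2}$. Conditioning on this event gives a uniform schedule and, with probability $1-o(1)$, a pattern within $2\delta$ of form (K).

\emph{(b) For any fixed schedule, the round is correct or dark with probability at least $1-\varepsilon$.}

An action that is not transparent gives an ambiguous pair with conditional probability at least $\beta$. So, outside an event of probability $o(1)$, a round that is not dark has at most $\delta\ell/|\Pi|^2$ such actions. For each label, the empirical law $\hat q$ of the actions in its slots is then within $\delta$ of $\Delta(S^\circ)$. With probability $1-o(1)$, the empirical output law of that label is within $\delta$ of $[p_m,\hat q]$. The pattern is thus within $2\delta$ of form (T).

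\emph{(c) There is a hash of the round's outputs into $\Gamma$ that is within $\varepsilon$ of uniform, given everything before the round, the schedule, and any view of Calvin's for which the round is dark.}

Under this conditioning the outputs are independent, because the inputs are drawn independently and the actions depend only on the view. The law of $Y_i$ is proportional to $\sum_xp_m(x)W(y,z_i|x,a_i)$. Since $p_m$ has full support, every ambiguous slot has two outputs of probability at least $\beta$. Lemma~\ref{lem:seedless} applies.

{\em\underline{Three rounds}:} Identify the schedules of round $j$ with a cyclic group $\Gamma_j$. Round 1 uses a fixed schedule, and its outputs are hashed to $(K_2,K_3)\in\Gamma_2\times\Gamma_3$. Round 2 uses the schedule $K_2$, and its outputs are hashed to $K_3'\in\Gamma_3$. Round 3 uses the schedule $K_3+K_3'$. By feedback, both Alice and Bob know these schedules. Choose the lengths in the order $\ell_3,\ell_2,\ell_1$, so that (a)--(c) hold. Each round votes for the nearer of $\cG_0,\cG_1$, and Bob takes the majority. We bound four events.
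\begin{itemize}
\item Round 1 is dark, and round 2 or 3 is incorrect. By (c), at a cost of $\varepsilon$ we may take $(K_2,K_3)$ to be uniform given Calvin's view of round 1. Then (a) applies to round 2. That round does not involve $K_3$, so $K_3+K_3'$ is uniform given his view of both rounds, and (a) applies to round 3. The probability is at most $3\varepsilon$.
\item Round 2 is dark and round 3 is incorrect. By (c) and (a), the probability is at most $2\varepsilon$.
\item Round 1 is neither dark nor correct. By (b), the probability is at most $\varepsilon$.
\item Round 2 is neither dark nor correct. Again the probability is at most $\varepsilon$.
\end{itemize}
Outside these events at least two rounds are correct. So one bit can be sent with maximal error at most $7\varepsilon$.

{\em\underline{Positive rate}:} Fix this scheme with $7\varepsilon\le1/10$. Encode the message with a binary code of positive rate and relative distance $1/4$, which exists by the Gilbert--Varshamov bound. Send each bit by a fresh run of the scheme. Given the past, each run errs with probability at most $1/10$. So fewer than $1/8$ of the bits are wrong with probability $1-o(1)$, and Bob decodes. We call this the \emph{base code}.\qed

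\section{Proof of Theorem~\ref{thm:cap}}\label{app:cap}

\subsection{Converse}

Fix $S$, $\mu\ge0$ and a code of length $n$ and rate $R$, with $M$ uniform. Put
\[
T_i=(A^{i-1},Z^{i-1}),\qquad U_i=(M,Y^{i-1},T_i).
\]
For maximal error, also include $M$ in $T_i$. We define Calvin's strategy inductively. His strategy before slot $i$ determines the law $P_i$ of $(T_i,U_i,X_i)$. He picks a minimizing response $Q_i$ to $P_i$ in~\eqref{eq:F}, and draws $A_i$ from $Q_i(\cdot|T_i)$ with fresh randomness. Then
\[
I(U_i;Y_i)+\mu D(P_i,Q_i)\le F_S(\mu).
\]
By~\eqref{eq:D2},
\[
D(P_i,Q_i)=[H(U_{i+1})-H(U_i)]-[H(T_{i+1})-H(T_i)]=H(U_{i+1}|T_{i+1})-H(U_i|T_i).
\]
So $\sum_iD(P_i,Q_i)\ge-H(U_1|T_1)$, and
\[
I(M;Y^n)\le\sum_iI(U_i;Y_i)\le nF_S(\mu)+\mu H(U_1|T_1).
\]
The last entropy is $nR$ for average error and $0$ for maximal error. Fano's inequality gives
\begin{equation}\label{eq:conv}
(1-\mu)\Cavg\le F_S(\mu),\qquad \Cmax\le F_S(\mu)\qquad\text{for all }S\in\cS,\ \mu\ge0.
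\end{equation}

\subsection{Achievability with a key and a known position}

\begin{proposition}\label{prop:key}
Let $R,\rho>0$ satisfy $\inf_{\mu\ge0}[F_S(\mu)+\mu\rho]>R$. Suppose that Alice and Bob share $\rho n$ uniform bits unknown to Calvin. Then they can send $Rn$ bits in $n$ slots with maximal error $o(1)$ against position $S$.
\end{proposition}

We ignore the rounding of $Rn$ and $\rho n$. The code has $B$ blocks of length $\ell$, where $B$ is fixed and $\ell\to\infty$. We take $n=B\ell$, with $\ell$ a multiple of a constant $2^c$ chosen below. Other lengths need only $O(1)$ idle slots.

{\em\underline{A finite set of auxiliary laws}:} By the hypothesis and $F_S\ge0$, the ratio $(F_S(\mu)+\mu\rho-R)/(1+\mu)$ is bounded below by a positive constant. Put $\lambda=\mu/(1+\mu)$. We obtain $\gamma\in(0,\rho/2)$ and, for each $\lambda\in[0,1]$, an auxiliary law $P_\lambda$ such that
\begin{equation}\label{eq:menu}
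(1-\lambda)\big(I(P_\lambda,Q)-R\big)+\lambda\big(D(P_\lambda,Q)+\rho\big)\ge3\gamma\qquad\text{for all }Q.
\end{equation}
Because $I$ and $D$ are uniformly bounded, the laws for a fine grid in $[0,1)$ serve all $\lambda\in[0,1]$, after decreasing $\gamma$. So we may assume that the $P_\lambda$ lie in a finite set $\cP$. By continuity, after decreasing $\gamma$ again, we may also assume that all $P(t)$ and $P(u|t)$ with $P\in\cP$ are multiples of $2^{-c}$. Let $\phi_P(t,\cdot)$ map $c$ uniform bits to a sample from $P(u|t)$.

{\em\underline{Steering rule}:} For a law $\nu$ of $(U,Y)$, let $\hat I(\nu)$ be its mutual information. Choose $\delta\in(0,\gamma/2)$ so that, on the alphabets used in $\cP$, laws within distance $\delta$ have mutual informations within $\gamma$. Given $P$, say that $Q$ \emph{explains} $\nu$ if the law of $(U,Y)$ under $(P,Q)$ is within $\delta$ of $\nu$. Let $\hat D(P,\nu)$ be the minimum of $D(P,Q)$ over such $Q$, or $0$ if there is none. Define
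\[
g(P,\nu)=\big(\hat I(\nu)-R-2\gamma,\ \ \hat D(P,\nu)+\rho-2\gamma\big)\in\mathbb R^2.
\]
Let $\kappa$ bound the Euclidean norm of $g$, and fix $B\ge\max\{\kappa^2/\gamma^2,\,2(c+3)/\gamma\}$. If some response explains $\nu$, then~\eqref{eq:menu}, applied to the one attaining $\hat D$, gives
\begin{equation}\label{eq:half}
\big\langle(1-\lambda,\lambda),\,g(P_\lambda,\nu)\big\rangle\ge0.
\end{equation}

Block $b$ will use a law $P^{(b)}\in\cP$ and produce a joint type $\nu_b$ of $(U,Y)$. Write $\hat I_b,\hat D_b,g_b$ for the corresponding values. Let $v_b$ be the coordinatewise positive part of $-(g_1+\dots+g_b)$, with $v_0=0$. The rule is to take $P^{(b)}=P_\lambda$ with $(1-\lambda,\lambda)$ proportional to $v_{b-1}$, and $\lambda=0$ if $v_{b-1}=0$.

Suppose that $\nu_1,\dots,\nu_b$ are all explained. By~\eqref{eq:half}, for $k\le b$,
\[
\|v_k\|^2\le\|v_{k-1}-g_k\|^2\le\|v_{k-1}\|^2+\kappa^2.
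\]
Hence $\|v_b\|\le\kappa\sqrt B\le\gamma B$. Since $\rho>2\gamma$, the two coordinates give
\begin{align}
\rho B+\sum_{k\le b}\hat D_k&\ge\gamma B,\label{eq:store}\\
\sum_{k\le B}\hat I_k&\ge(R+\gamma)B\qquad\text{if }b=B.\label{eq:score}
\end{align}

{\em\underline{Encoder}:} Split the key into three independent parts:
\begin{itemize}
\item a string $K$ of $\rho n-\ell$ bits;
\item seeds $\sigma_1,\dots,\sigma_B$ for Lemma~\ref{lem:seeded}, with $k=c\ell$, $\varepsilon=1/n$ and $N=O(n)$ large enough to hold $(K,Y^n)$;
\item two elements $\alpha_1,\alpha_2$ of a binary field of size between $n^2$ and $2n^2$.
\end{itemize}
The last two parts use $O(\log n)\le\ell$ bits. A message with bits $m_1,\dots,m_{Rn}$ receives the tag $\tau=\alpha_2+\sum_im_i\alpha_1^i$. We call any pair $j=(m,\tau)$ an \emph{index}.

For every index $j$ and block $b$, the public codebook contains a string $w(j,b)\in\{0,1\}^{c\ell}$. For each $P\in\cP$ it also contains a sequence $t(j,b,P)$ of length $\ell$ and type $P_T$. In block $b$, Alice takes $P=P^{(b)}$ from the steering rule, sets $t=t(j,b,P)$, and computes
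\[
r^{(b)}=w(j,b)\oplus\Ext\big((K,Y^{(b-1)\ell}),\sigma_b\big),
\]
padding the first argument with zeros. She splits $r^{(b)}$ into $c$-bit pieces $r_i$ and puts $u_i=\phi_P(t_i,r_i)$. She draws $X_i$ from $P(x|u_i)$ with fresh private randomness. The joint type of the pairs $(u_i,Y_i)$ in the block is $\nu_b$.

{\em\underline{Decoder}:} From $K$, the seeds and $Y^n$, Bob computes for each index the laws $P^{(b)}$ and types $\nu_b$ that Alice would have obtained with that index. He lists the indices that satisfy~\eqref{eq:score}. He outputs the message of a listed index with a valid tag, if there is exactly one such index.

{\em\underline{The list is short}:} Draw all codebook entries independently and uniformly from their ranges. Fix $K$, the seeds, an output sequence $y^n$ and an index $j$. The entries of $j$ for the earlier blocks determine $P=P^{(b)}$. Given those entries, each sequence $u^\ell$ occurs in block $b$ with probability at most $\mathrm{poly}(\ell)\prod_iP_U(u_i)$.

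At most $2^{\ell H_\nu(U|Y)}$ sequences have joint type $\nu$ with the outputs of the block, and each has product probability at most $2^{-\ell H_\nu(U)}$. Summing over types, the conditional mean of $2^{\ell\hat I_b}$ is at most $\mathrm{poly}(\ell)$. By Markov's inequality, $j$ is listed with probability at most $\mathrm{poly}(n)2^{-n(R+\gamma)}$.

There are at most $2n^22^{Rn}$ indices, and their entries are independent. So for large $n$, the list has $\Lambda$ or more members with probability at most $2^{-\Lambda\gamma n/2}$. Take a constant integer $\Lambda>2(\rho+\log|\cY|)/\gamma$. A union bound gives a codebook whose list has fewer than $\Lambda$ members for \emph{every} key and \emph{every} $y^n$. Fix this codebook.

The list depends on $(\alpha_1,\alpha_2)$ only through $\tau$, and $\alpha_1$ is uniform given $\tau$. A listed index $(m',\tau')$ with $m'\ne m$ has a valid tag only if $\sum_i(m_i'-m_i)\alpha_1^i=\tau'-\tau$. This equation has at most $Rn$ solutions. So some wrong message is listed with a valid tag with probability at most $\Lambda R/n$.

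{\em\underline{The true index is listed}:} Condition on the true index $j$, which is independent of $K$ and the seeds. Let $W_P(y,z|u,a)$ and $W_P(z|t,a)$ denote the conditional laws induced by $P$ and $W$. For a slot $i$ whose block uses $P$, put
\[
\xi_i=\log\frac{W_P(Z_i|t_i,A_i)}{W_P(Y_i,Z_i|u_i,A_i)}.
\]
These variables take values in a fixed finite set of reals. Let $\hat Q_b$ be the empirical conditional law of $A_i$ given $t_i$ in block $b$. Call the block \emph{good} if $\hat Q_b$ explains $\nu_b$ and the sum of its $\xi_i$ is at least $\ell(D(P^{(b)},\hat Q_b)-\delta)$. In a good block this sum is at least $\ell(\hat D_b-\delta)$.

Let $\varepsilon_b$ be the probability that one of the first $b$ blocks is not good, so that $\varepsilon_0=0$. We show that $\varepsilon_{b+1}\le3\varepsilon_b+o(1)$ for $0\le b<B$. Define
\[
V=(K,Y^{b\ell}),\qquad \pi=(P^{(1)},\dots,P^{(b+1)}),\qquad \Omega=(Z^{b\ell},\pi,\sigma_1,\dots,\sigma_b).
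\]

\emph{Step 1: $V$ is hard to guess from $\Omega$.} Condition on $\sigma_1,\dots,\sigma_b$. A value $v$ of $V$ determines $\pi$ and all $(t_i,u_i)$ with $i\le b\ell$. A value $z$ of $Z^{b\ell}$ determines the actions. Therefore
\[
\Pr[v,z]=2^{-(\rho n-\ell)}\prod_{i\le b\ell}W_P(y_i,z_i|u_i,a_i),
\]
where $P$ is the law used in the block of slot $i$. For fixed $\pi$ the $t_i$ are fixed, and $a_i$ depends only on $z^{i-1}$. Hence $\psi_\pi(z)=\prod_{i\le b\ell}W_P(z_i|t_i,a_i)$ is a probability law in $z$. The pairs $(z,\pi)$ with $\Pr[z,\pi]<2^{-\ell}\psi_\pi(z)$ thus have total probability at most $|\cP|^B2^{-\ell}$. For every other pair,
\[
-\log\Pr[v|z,\pi]\ge\rho n-2\ell+\sum_{i\le b\ell}\xi_i.
\]
If the first $b$ blocks are good, then by~\eqref{eq:store} the right side is at least $\ell(\gamma B-\delta B-2)\ge(c+1)\ell$. Consequently
\[
\Pr\big[P_{V|\Omega}(V|\Omega)>2^{-c\ell-1}\big]\le\varepsilon_b+o(1).
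\]

\emph{Step 2: the next block is good.} The seed $\sigma_{b+1}$ is independent of $(V,\Omega)$. By Lemma~\ref{lem:seeded}, $(r^{(b+1)},\Omega)$ is within $2\varepsilon_b+o(1)$ of an independent uniform string paired with $\Omega$. Block $b+1$ is generated from this pair and fresh randomness. So it suffices to show that the block is good with probability $1-o(1)$ when $r^{(b+1)}$ is exactly uniform given $\Omega$.

In that case, given $\Omega$, the law $P=P^{(b+1)}$ and the sequence $t$ are fixed. Each $u_i$ has law $P(\cdot|t_i)$, independently of the earlier slots of the block and of $A_i$. The conditional probability of $(u_i,Y_i)=(u,y)$ is $P(u|t_i)\sum_zW_P(y,z|u,A_i)$. The conditional mean of $\xi_i$ is
\[
H(Y,Z|U,T=t_i,A=A_i)-H(Z|T=t_i,A=A_i).
\]
Since $t$ has type $P_T$, these quantities average over the block to the law of $(U,Y)$ under $(P,\hat Q_{b+1})$ and to $D(P,\hat Q_{b+1})$, respectively. By the Azuma--Hoeffding inequality, the block is good with probability $1-o(1)$.

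This proves the recursion. As $B$ is fixed, $\varepsilon_B=o(1)$. When all blocks are good, \eqref{eq:score} holds and the true index is listed. Proposition~\ref{prop:key} follows.\qed

\subsection{Removing the key and the knowledge of the position}

Assume the weak adversary regime. By Theorem~\ref{thm:pos} and~\eqref{eq:conv}, $F_S(\mu)\ge\Cmax>0$ for all $S$ and $\mu$. Let $C^*$ be the claimed capacity for the criterion under consideration, and let $0<R<C^*$.

For average error and $\mu<1$, we have $1-\mu\le F_S(\mu)/C^*$, so
\[
F_S(\mu)+\mu R-R\ge F_S(\mu)(1-R/C^*)\ge\Cmax(1-R/C^*).
\]
For $\mu\ge1$ the left side is at least $\Cmax$. So Proposition~\ref{prop:key} applies to every $S$, with rate $R$ and key rate $R$. For maximal error, choose $\rho>0$ with $R+\rho<C^*$. By Lemma~\ref{lem:F}(b), the proposition applies to every $S$, with rate $R+\rho$ and key rate $\rho$.

{\em\underline{Encoder}:} Split the message into $M_1,\dots,M_E$, of $Rn$ bits each. There are $E$ epochs of $n$ slots. In epoch $e$, Alice sends a payload under a key $K_e$, which Bob does not yet know.
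\begin{itemize}
\item For average error, the payload is $M_e$. The key is $K_e=M_{e+1}$ for $e<E$, and $K_E$ is drawn privately.
\item For maximal error, all keys are drawn privately and independently. The payload is $(M_e,K_{e-1})$, with $K_0=0$.
\end{itemize}
In both cases $K_e$ is uniform, and independent of payload $e$ together with everything before epoch $e$. Also, payload $e+1$ determines $K_e$.

Alice orders the positions and begins with the code of Proposition~\ref{prop:key} for the first one. After each epoch she runs its decoder herself, using the key and the feedback. If the result is wrong, she records the epoch as failed, saves its payload, and moves to the code for the next position. If no position remains, she gives up.

Finally she sends a report by the base code of Appendix~\ref{app:pos}. It contains $K_E$, the set of failed epochs and their payloads, of which there are at most $|\cS|-1$. The report is padded to a fixed length. For fixed $E$ and large $n$, it takes at most $c_1n$ slots, where $c_1$ does not depend on $E$.

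{\em\underline{Decoder}:} The report tells Bob which code was used in each epoch. For $e=E,E-1,\dots,1$, he reads payload $e$ from the report if that epoch failed, and otherwise decodes it using $K_e$. Either way he obtains $M_e$ and the preceding key.

{\em\underline{Analysis}:} Given the past and the payload, an epoch that uses the code for Calvin's true position fails with probability $o(1)$. So with probability $1-o(1)$, Alice never moves beyond that position and does not give up. The base code has vanishing maximal error, so the report arrives with probability $1-o(1)$, whatever happened earlier. On these events Bob recovers every payload. The rate is at least $RE/(E+c_1)$, which approaches $R$ as $E$ grows. Together with~\eqref{eq:conv} and Lemma~\ref{lem:F}(c), this proves Theorem~\ref{thm:cap}.\qed

\section{Proofs for the special cases and for secrecy}\label{app:cases}

\subsection{Proof of Corollary~\ref{cor:net}}

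In an all-seeing position every action is transparent. In any other position, the output of some unread link varies with its input, so no action is transparent. Thus (C2) requires two all-seeing positions.

If some link lies outside both of their write sets, two deterministic inputs that differ on this link violate (C2). If the write sets cover all links, let Calvin in position $S_j$ draw an independent input from $p_{1-j}$. He forces the output to equal this input on the links that only $S_j$ can write, and to equal zero on the links that both can write. An additive jammer can do so because he reads every link. The two output laws agree, so (C2) holds.

Condition (C1) holds exactly when some write set contains every link, and then the stated minimum is zero. In the remaining cases we apply Theorem~\ref{thm:cap}. Let $c_S=\sum_{i\notin Z_W}c_i$. Uniform noise on $Z_W$ gives $F_S(0)\le c_S$. Taking $T=U=X$ uniform gives $I\ge c_S$ and $D\ge0$ for every response. Hence $F_S(\mu)\ge c_S$ for all $\mu$, and both capacities equal $\min_Sc_S$.\qed

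\subsection{Proof of the claims in Example~\ref{ex:main}}

If $\eta=0$, both actions are transparent and Calvin can make $Y'$ uniform for every input law, so (C2) holds. Without feedback, the same attack works for every $\eta$, because $N^n$ is then independent of everything else. If $\eta>0$, no action is transparent and (C1) fails, so Theorem~\ref{thm:cap} applies. Here $D=\eta-I(U;X|T)$.

{\em\underline{Converse}:} Given $T=t$, let $p=P(X=1|t)$ and take $Q(1|t)=1-p$. Write $P(X=1|u)=p+\theta$, and let $d(\cdot\|\cdot)$ be binary divergence. Then
\[
I(U;Y)=\mathbb E\,d\big(\tfrac{1+\theta}2\big\|\tfrac12\big),\qquad I(U;X|T)=\mathbb E\,d(p+\theta\|p).
\]
Terms with $\theta=0$ vanish. For $\theta\ne0$, let $\zeta$ have density $2(1-s)$ on $[0,1]$. Taylor's formula gives
\[
d(p+\theta\|p)=\mathbb E_\zeta\,\frac{2\theta^2\log e}{1-(2p-1+2\theta\zeta)^2},\qquad
4\,d\big(\tfrac{1+\theta}2\big\|\tfrac12\big)=\mathbb E_\zeta\,\frac{2\theta^2\log e}{1-(\theta\zeta)^2}.
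\]
The event $|2p-1+2\theta\zeta|\le|\theta|s$ confines $\zeta$ to an interval of length $s$. The density is decreasing, so this event has probability at most $\Pr[\zeta\le s]$. Thus $|2p-1+2\theta\zeta|$ stochastically dominates $|\theta\zeta|$, and $4I(U;Y)\le I(U;X|T)$. Hence $F_S(1/4)\le\eta/4$, which gives $\Cmax\le\eta/4$ and $\Cavg\le\eta/3$.

{\em\underline{Achievability}:} Let $T$ be constant and $U$ a uniform bit, with $\Pr[X=U|U]=\frac12+\theta$. Put $\iota(\theta)=1-h(\frac12+\theta)$. Then $D=\eta-\iota(\theta)$ for every $Q$. The function $I$ is convex and symmetric in $Q$, so its minimum is $\iota(\theta/2)$, attained at the uniform response.

Choosing $\iota(\theta)=\eta$ gives $F_S(\mu)\ge\iota(\theta/2)$, hence $\Cmax\ge\iota(\theta/2)$. For $\eta=1$ this is $1-h(1/4)=F_S(0)$. For small $\eta$, choosing $\iota(\theta)-\iota(\theta/2)=\eta$ gives $F_S(\mu)\ge(1-\mu)\iota(\theta/2)$, hence $\Cavg\ge\iota(\theta/2)$. Since $\iota(\theta/2)/\iota(\theta)\to1/4$ as $\theta\to0$, these two bounds are asymptotic to $\eta/4$ and $\eta/3$.\qed

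\subsection{Proof of Theorem~\ref{thm:sec}}

{\em\underline{Converse}:} Under (C1) even reliability is impossible. If some position contains a transparent action, Calvin uses it in every slot and learns $Y^n$. Then $I(M;A^n,Z^n)\ge I(M;Y^n)$, which grows linearly for reliable codes of positive rate.

{\em\underline{Achievability}:} Without transparent actions (C2) fails, so the base code is available. Alice first sends $n$ independent uniform inputs. Define $\beta$ as in Appendix~\ref{app:pos}, for the uniform input law. As in (b) and (c) there, at least $\beta n/2$ slots are ambiguous except with exponentially small probability. Given any such view, every value of $Y^n$ has conditional probability at most $(1-\beta)^{\beta n/2}=2^{-c_2n}$, where $c_2>0$.

Alice then picks a random Toeplitz hash with $c_2n/2$ output bits, described by $O(n)$ bits. The leftover hash lemma~\cite[Theorem~6.18]{Vad} states that a universal hash with $k$ output bits, applied to a source with point masses at most $2^{-k'}$, is within $2^{-(k'-k)/2}$ of uniform jointly with its description. So the hash of $Y^n$ is exponentially close to being uniform and independent of Calvin's view and the description.

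Alice uses the base code to send the description, and the sum modulo two of $M$ and the hash. This takes $O(n)$ slots, and Bob recovers $M$. Calvin's later observations are a random function of his earlier view and these two strings. Hence his whole view is exponentially close to being independent of $M$. Since $M$ has $O(n)$ bits, the mutual information tends to zero.\qed

\end{document}
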